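# Learning Globally Minimax Optimal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction with a Bayesian network of fixed structure, where every prediction must be obtained by choosing parameters for that structure. The normalized maximum likelihood (NML) distribution attains the minimax regret but generally violates this requirement, and the usual parameter learning methods miss the minimax regret by an additive constant. We ask when the constant can be removed. We show that the least achievable excess converges as the sample size grows. Its limit is zero if and only if the network has no v-structure and its skeleton has neither of two induced subgraphs: the five-node path and the square of the six-node path. Thus the parameters of a chain of four variables can be learned with asymptotically minimax regret, while those of a chain of five cannot. If each table must be learned from the data on its own variable and parents, the limit is zero exactly for transitive closures of rooted forests.

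## 1 Introduction

A Bayesian network [1] can be used for inference once its conditional probability tables have been filled in. For this reason, a learning method is usually expected to return parameters, and an arbitrary predictive distribution will not do.

The NML distribution [2,3] has the smallest possible worst-case regret, but it does not return parameters. Silander, Roos and Myllymäki [4] showed that the predictions of sequential NML can violate the independence assumptions of the network. They introduced factorized sequential NML (fsNML), which solves a separate minimax problem for each conditional distribution. Its worst-case regret is within an additive constant of that of NML, as is the regret of the Krichevsky–Trofimov estimator [5] applied to each table. This leaves a basic question: *for which structures can some parameter learning method match NML?*

A method is called asymptotically minimax if its worst-case regret exceeds that of NML by $o(1)$. For a single multinomial variable, such methods were constructed by Xie and Barron [6] and by Watanabe and Roos [7]. This settles the question for complete graphs and their disjoint unions. Takeuchi and Barron [8] treat general smooth families, but with mixtures whose predictions may leave the family. Grünwald and Kotłowski [9] show that, in typical one-parameter exponential families, predictors confined to the family lose already in the leading term of the regret. Bayesian networks suffer no such loss, so a finer analysis is needed. Later work on quotient NML [10] approximates NML as a score for structures, and does not provide a minimax predictor.

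In this paper we answer the question for every structure. There are exactly two obstructions. A v-structure lets the data raise the regret through correlations that no choice of parameters can exploit. In the absence of v-structures, two small subgraphs make the optimal predictions dependent across a set of variables that ought to separate them. When neither obstruction is present, we construct an asymptotically minimax method.

Section 2 fixes the notation. Section 3 states the main theorem and shows that the excess regret has a limit. Sections 4 and 5 prove the negative and positive results, and Sections 6 and 7 contain discussion and conclusions. A counter-example and a technical lemma are given in the appendices.

## 2 Bayesian Networks

Let $X_1,\dots,X_m$ be discrete variables, where $X_i$ takes values in $\{1,\dots,r_i\}$ and $r_i\ge2$. A set $T$ of variables has $r_T=\prod_{i\in T}r_i$ configurations. In a directed acyclic graph $G$, the parent set $G_i$ has $q_i=r_{G_i}$ configurations. The *table* of $X_i$ consists of the *parameter vectors* $\theta_{ij}=(\theta_{ijl})_l$, where $\theta_{ijl}=P_\theta(X_i=l\mid G_i=j)$. It has $k_i=q_i(r_i-1)$ free parameters, and we put $k=\sum_ik_i$.

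A data matrix with rows $d_1,\dots,d_N$ is denoted by $D^N$, its counts by $N_{ijl}$ and $N_{ij}=\sum_lN_{ijl}$, and its maximized likelihood by $\hat P(D^N)$. We call it *$\delta$-interior* if all $N_{ijl}\ge\delta N$. Constants may depend on $G$ and the arities.

A *v-structure* is a pair of non-adjacent nodes with a common child. Graphs with the same skeleton and v-structures are *equivalent*: they represent the same distributions [11]. We use three standard facts about chordal graphs [12,13].

- A graph without v-structures has a chordal skeleton.
- Minimal separators in a chordal graph are complete.
- A chordal graph has a *perfect order*, in which the earlier neighbors of each node form a complete set. The order may begin with any complete set, arranged in any way. Directing the edges along it creates no v-structure.

It will be convenient to group variables. A *block factorization* of $G$ is an ordered partition $V_1,V_2,\dots$ of the nodes, with sets $\Pi_h\subseteq V_1\cup\dots\cup V_{h-1}$. We require that giving each node of $V_h$ the parents $\Pi_h$, together with the earlier nodes of $V_h$, produces a graph equivalent to $G$. The distributions of $G$ are then the products $\prod_h\theta_h(x_{V_h}\mid x_{\Pi_h})$, with one parameter vector for each block and configuration of $\Pi_h$. Unless stated otherwise, the blocks are single nodes and $\Pi_i=G_i$.

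## 3 The Price of Parameters

### 3.1 NML and Parameter Rules

The regret of a distribution $Q$ on $D^N$ is $\log(\hat P(D^N)/Q(D^N))$. Its maximum over the data is minimized by

$$P^N_{\rm NML}(D^N)=\hat P(D^N)/\mathcal C_N,\qquad \mathcal C_N=\sum_{D^N}\hat P(D^N),$$

whose regret is always $\log\mathcal C_N$ [2].

A *rule* assigns parameters $\theta(D^t)$ to every data matrix. We identify it with the distribution

$$Q(D^N)=\prod_{t=1}^NP_{\theta(D^{t-1})}(d_t).$$

A rule is *local* if the table of $X_i$ depends only on the columns of $X_i$ and its parents. Both fsNML and the expected parameters under independent Dirichlet priors are local rules. We define

$$\gamma_N(G)=\inf_{\text{rules }Q}\ \max_{D^N}\ \log\frac{P^N_{\rm NML}(D^N)}{Q(D^N)}\ \ge 0,$$

and define $\gamma^{\rm loc}_N(G)$ in the same way using local rules. The maximum is called the *excess* of $Q$. The rule may be chosen knowing $N$, and its computational cost is unrestricted.

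By the *five-node path* we mean the graph on $1,\dots,5$ that joins consecutive numbers. The *six-node strip* is the graph on $1,\dots,6$ that joins numbers differing by one or two.

**Theorem 1.** *The limits $\gamma(G)=\lim_N\gamma_N(G)$ and $\gamma^{\rm loc}(G)=\lim_N\gamma_N^{\rm loc}(G)$ exist and are finite. For any arities:*

*(a) $\gamma(G)=0$ if and only if $G$ has no v-structure and its skeleton has no induced five-node path or six-node strip.*

*(b) $\gamma^{\rm loc}(G)=0$ if and only if $G$ has no v-structure and is transitive, that is, $u\to v\to w$ implies $u\to w$.*

We call $\gamma(G)$ the *price* of $G$. Table 1 gives examples. Existence is proved in Theorem 5, part (a) in Theorems 6, 8 and 9, and part (b) in Theorem 10.

Table 1. Is there an asymptotically minimax rule?

| Structure | Any rule | Local rule |
|---|---|---|
| Naive Bayes | yes | yes |
| Directed chain of three or four nodes | yes | no |
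| Directed chain of five or more nodes | no | no |
| $X_1\to X_2\leftarrow X_3$ | no | no |

### 3.2 Dirichlet and Jeffreys Mixtures

For counts $n_1,\dots,n_r$ with sum $n$, Stirling's formula gives

$$\frac{\prod_l(n_l/n)^{n_l}}{\operatorname{Beta}(n_1+\alpha,\dots,n_r+\alpha)}
=(2\pi)^{\frac{1-r}2}(n+1)^{r\alpha-\frac12}\prod_l(n_l+1)^{\frac12-\alpha}\,e^{O(1/(1+\min_ln_l))}.\tag{1}$$

Here Beta is the multinomial Beta function, and a factor $(n_l/n)^{n_l}$ with $n_l=0$ equals one. The formula holds for fixed $\alpha>0$, and also for $\alpha=0$ if all counts are positive.

Fix a block factorization. Let $\kappa$ be the prior under which the parameter vectors are independent and $\operatorname{Dir}(\frac12,\dots,\frac12)$, and let $K$ be its mixture. For any distribution $p$ of the variables, put

$$W(p)=\prod_h\prod_{x_{\Pi_h}}p(x_{\Pi_h})^{(r_{V_h}-1)/2}.$$

We write $W(\theta)=W(P_\theta)$ and $Z=\int W\,d\kappa$. The measure $W\,d\kappa/Z$ is the Jeffreys prior, which was computed for Bayesian networks in [14]. We denote its mixture by $J$.

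The next lemma is a version of familiar asymptotics [3,8]. We include a proof because the boundary of the parameter space is not excluded here.

**Lemma 2.** *(a) The ratio $\mathcal C_N/N^{k/2}$ has a finite positive limit, and $P^N_{\rm NML}/K$ is bounded uniformly in $N$ and the data.*

*(b) For fixed $D^n$, the probability under $P^N_{\rm NML}$ that the data begin with $D^n$ tends to $J(D^n)$. In particular, $J$ does not depend on the block factorization.*

*(c) Suppose that the empirical distribution of $D^N$ tends to $p$, whose marginals on the sets $V_h\cup\Pi_h$ are positive. Let $\theta(p)$ consist of the conditionals $p(x_{V_h}\mid x_{\Pi_h})$. Then*

$$\frac{P^N_{\rm NML}(D^N)}{K(D^N)}\to\frac{W(p)}Z,\qquad \frac{J(D^N)}{K(D^N)}\to\frac{W(\theta(p))}Z.$$

*Proof.* By (1) with $\alpha=\frac12$, there is a constant $c>0$ such that $f_N=\hat P/(cN^{k/2}K)$ is uniformly bounded and tends to $W(p)$ in the situation of (c). If we draw $\theta$ from $\kappa$ and the rows from $P_\theta$, then $f_N\to W(\theta)$ almost surely. Dominated convergence gives $\mathcal C_N/(cN^{k/2})=\mathbb Ef_N\to Z$. This proves (a) and the first limit in (c). Inserting the indicator of the prefix $D^n$ in the expectation proves (b). Finally, $J/K$ is the mean of $W/Z$ under the posterior of $\kappa$, which concentrates at $\theta(p)$. □

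### 3.3 Existence of the Price

Data with small counts can be handled by mixing in a second prior, as in [6]. A mixture of two rules need not be a rule, so we mix one table at a time.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there are $\delta>0$ and $N_0$ with the following property. For every rule $Q$ there is a rule $Q'\ge(1-\epsilon)^mQ$ such that $Q'\ge P^N_{\rm NML}$ on all data of size $N\ge N_0$ that are not $\delta$-interior. If $Q$ is local, so is $Q'$.*

*Proof.* Let $U$ be the local rule given by independent $\operatorname{Dir}(\frac14,\dots,\frac14)$ priors. Write $Q=\prod_iQ_i$, where $Q_i$ is the product over time of the entries used from the table of $X_i$, and similarly $U=\prod_iU_i$. Put

$$Q'=\prod_i\big((1-\epsilon)Q_i+\epsilon U_i\big).$$

The successive ratios of the $i$th factor are entries of a convex combination of the two tables. Its weights are proportional to the past values of $(1-\epsilon)Q_i$ and $\epsilon U_i$. Hence $Q'$ is a rule, and it is local if $Q$ is.

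For $\alpha=\frac14$, the exponents of $n+1$ and the $n_l+1$ in (1) are non-negative and add up to $(r-1)/2$. If some count is below $\delta N$, we therefore have $P^N_{\rm NML}/U=O((\delta+1/N)^{1/4})$. This is at most $\epsilon^m$ for small $\delta$ and large $N$, while $Q'\ge\epsilon^mU$. □

The next lemma says that regret incurred by a rule cannot be won back later.

**Lemma 4.** *Suppose that all counts of $D^n$ are at least $M\ge2$. For every rule $Q$ and every $N\ge n$,*

$$\max_{D^N}\log\frac{\hat P(D^N)}{Q(D^N)}\ge\log\frac{\hat P(D^n)}{Q(D^n)}+\frac k2\log\frac Nn-O(1/M),$$

*where the error term is uniform in $Q$, $D^n$ and $N$.*

*Proof.* Extend $D^n$ by repeatedly copying a uniformly chosen earlier row. Given $D^t$, the expected log-probability of the next row under $\theta$ is $t^{-1}\log P_\theta(D^t)$. This is maximized by the relative frequencies. The product of the relative-frequency predictions is $H(D^N)/H(D^n)$, where $H=\prod_{ij}\operatorname{Beta}(N_{ij1},\dots,N_{ijr_i})$. Consequently,

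$$\mathbb E\log\frac{\hat P(D^N)}{Q(D^N)}\ge\log\frac{\hat P(D^n)}{Q(D^n)}+\mathbb E\log\frac{\hat P(D^N)}{H(D^N)}-\log\frac{\hat P(D^n)}{H(D^n)}.$$

By (1) with $\alpha=0$, at both times

$$\log\frac{\hat P}H=\frac12\sum_{ijl}\log N_{ijl}-\frac12\sum_{ij}\log N_{ij}-\frac k2\log2\pi+O(1/M).$$

Each count $Y_t$ in this formula increases by one with probability $Y_t/t$. Thus both $Y_t/t$ and $(t-1)/(Y_t-1)$ are martingales. Jensen's inequality, applied to each, gives

$$\log(Y_n-1)\le\mathbb E\log Y_N-\log(N/n)\le\log Y_n.$$

The first sum has $k$ more terms than the second, and the claim follows. □

**Theorem 5.** *The limit $\gamma(G)$ exists and is finite. There is a rule $Q^*$, independent of the sample size, such that for every $\delta>0$,*

$$\log\frac{P^n_{\rm NML}(D^n)}{Q^*(D^n)}\le\gamma(G)+o(1)\quad\text{uniformly over $\delta$-interior }D^n.\tag{2}$$

*If $\gamma(G)=0$, then $J$ is a rule. The same statements hold for $\gamma^{\rm loc}$ and local rules.*

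*Proof.* Since $K$ is a local rule, Lemma 2(a) shows that $\gamma=\liminf_N\gamma_N$ is finite. Choose rules $Q_N$, along a subsequence, whose excesses $e_N$ tend to $\gamma$. By a diagonal argument, we may assume that their parameters converge at every data matrix. The limit is a rule $Q^*$, which is local if the $Q_N$ are.

For $\delta$-interior $D^n$ with $\delta n\ge2$, Lemma 4 gives

$$\log\frac{P^n_{\rm NML}(D^n)}{Q_N(D^n)}\le e_N+\log\frac{\mathcal C_N/N^{k/2}}{\mathcal C_n/n^{k/2}}+O\Big(\frac1{\delta n}\Big).$$

Letting $N\to\infty$ proves (2) with $\gamma$ on the right. Lemma 3 then gives $\limsup_n\gamma_n\le\gamma-m\log(1-\epsilon)$ for every $\epsilon$, so the limit exists.

Suppose that $\gamma=0$. Summing $Q_N\ge e^{-e_N}P^N_{\rm NML}$ over the extensions of $D^n$ and using Lemma 2(b), we get $Q^*(D^n)\ge J(D^n)$. Both sides sum to one, so $Q^*=J$. □

## 4 Structures with a Positive Price

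### 4.1 V-structures

Let $\Phi(\theta)$ be the polytope of all joint distributions that have the conditionals $\theta$. That is, $p\in\Phi(\theta)$ if $p(X_i=l,G_i=j)=\theta_{ijl}\,p(G_i=j)$ for all $i,j,l$. Put

$$\overline W(\theta)=\max_{p\in\Phi(\theta)}W(p)\ \ge W(\theta).$$

The difference between $W(p)$ and $W(\theta)$ is that between observed and expected Fisher information. Takeuchi and Barron [8] compensate for it by enlarging the family. We show that a rule has to pay for it.

**Theorem 6.** *For every structure,*

$$\gamma(G)\ge\log\frac{\int\overline W\,d\kappa}{\int W\,d\kappa}.$$

*The right-hand side is positive if $G$ has a v-structure.*

*Proof.* Fix positive parameters $\theta^*$ and a positive $p\in\Phi(\theta^*)$. Let $p_\theta$ be the point of $\Phi(\theta)$ closest to $p$. We first check that $p_\theta\to p$ as $\theta\to\theta^*$. The equations of $\Phi(\theta)$ prescribe the inner products with the constant function and with the $k$ functions

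$$\mathbf 1[G_i=j]\,(\mathbf 1[X_i=l]-\theta_{ijl}),\qquad l<r_i.$$

Under a positive $P_\theta$, these $k$ functions have mean zero and a nonsingular, block diagonal covariance matrix. The equations thus have full rank. The projection of $p$ on their solution space is therefore continuous in $\theta$, and positive near $\theta^*$. Since positive points are dense in $\Phi(\theta^*)$, it also follows that $\overline W$ is lower semicontinuous at $\theta^*$.

Let the empirical distribution of $D^n$ tend to $P_{\theta^*}$, and fix an integer $L$. Extend $D^n$ to $T=Ln$ rows as follows. If $\tilde\theta_t$ denotes the parameters used by $K$ after $t$ rows, draw the next row $d$ from $p_{\tilde\theta_t}$. For any $\theta$, the conditional mean of $\log(P_{\tilde\theta_t}(d)/P_\theta(d))$ is a non-negative combination of Kullback–Leibler divergences between parameter vectors. Hence

$$\mathbb E\log\frac{K(D^T)}{Q^*(D^T)}\ge\log\frac{K(D^n)}{Q^*(D^n)}.\tag{3}$$

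The process $\tilde\theta_t$ is a martingale with $O(n)$ increments of size $O(1/n)$. By Doob's inequality, it stays within $o(1)$ of $\theta^*$ with probability tending to one. The empirical distribution of $D^T$ therefore converges in probability to

$$p^{(L)}=L^{-1}P_{\theta^*}+(1-L^{-1})p.$$

For large $n$, all the extensions are $\delta$-interior for a fixed $\delta>0$, so $\log(P^T_{\rm NML}/K)$ is bounded on them by (1). Combining Lemma 2(c), (2) and (3) gives

$$\gamma(G)\ge\log\frac{W(p^{(L)})}Z+\log\frac{K(D^n)}{Q^*(D^n)}-o(1).$$

As $L$ and $p$ were arbitrary,

$$\liminf_n\frac{Q^*(D^n)}{K(D^n)}\ge e^{-\gamma(G)}\,\frac{\overline W(\theta^*)}Z.$$

Now draw $\theta^*$ from $\kappa$ and the rows from $P_{\theta^*}$. The ratio $Q^*/K$ has mean one, and Fatou's lemma proves the bound.

Finally, let $a$ and $b$ be non-adjacent nodes with a common child. Let $p$ give probability $\epsilon$ to every configuration of $(X_a,X_b)$ but one, with the other variables independent and uniform. Since neither node is a parent of the other, $P_{\theta(p)}$ is the product of the marginals of $p$. Only parent sets containing both nodes contribute to $W(p)/W(\theta(p))$. This ratio is therefore a positive power of

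$$\prod_{x_a,x_b}\frac{p(x_a,x_b)}{p(x_a)p(x_b)}=\Theta\big(\epsilon^{-(r_a-1)(r_b-1)}\big).$$

For small $\epsilon$ we get $\overline W>W$ at $\theta(p)$, and hence on an open set. □

### 4.2 Paths and Strips

We now consider a chordal skeleton $\Gamma$. For a node set $A$, let $\partial A$ be the set of outside nodes with a neighbor in $A$. Call $A$ *uniform* if each of its nodes is adjacent to all of $\partial A$. A component $A$ of $\Gamma-S$ is *full* if $\partial A=S$.

**Lemma 7.** *Let $\Gamma$ be chordal.*

*(a) Let $A$ be connected and not uniform, with $\partial A$ complete. Then $A$ contains an edge $aa'$ such that $a$ is adjacent to all of $\partial A$ and $a'$ is not.*

*(b) The graph $\Gamma$ has an induced five-node path or six-node strip if and only if, for some complete set $S$, two full components of $\Gamma-S$ are not uniform.*

*Proof.* (a) Choose $v\in A$ with the most neighbors in $\partial A$. If $v$ misses some $s\in\partial A$, take a shortest path from $v$ to $s$ in $A\cup\{s\}$. Any neighbor $t\in\partial A$ of $v$ closes this path into a cycle whose chords all meet $t$. By chordality, $t$ is adjacent to the whole path. The node preceding $s$ then has more neighbors in $\partial A$ than $v$, a contradiction. So some nodes of $A$ are adjacent to all of $\partial A$ and some are not, and connectedness gives the edge.

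(b) Given two such components, take edges $aa'$ and $bb'$ from (a). If some $s\in S$ misses both $a'$ and $b'$, then $a',a,s,b,b'$ is an induced path. Otherwise, choose $s\in S$ missing $a'$ and $t\in S$ missing $b'$. Then $a',a,t,s,b,b'$ is an induced strip.

Conversely, in either subgraph no edge joins the first two nodes to the last two. Let $S$ be a minimal set of other nodes separating these pairs in $\Gamma$. The components containing the pairs are full by minimality, so $S$ is a minimal separator and is complete. The middle nodes of the subgraph have neighbors in both pairs and thus lie in $S$. The first and the last node each miss a middle node, so neither component is uniform. □

We also need a derivative of $\log W$. Let $p$ be a positive product distribution that is uniform on a set $S$. For functions of $x_S$, write $\langle\phi,\chi\rangle=\mathbb E_p[\phi\chi]$, and let $E_T$ denote conditional expectation given $x_{T\cap S}$. For a node $v\notin S$, put

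$$\psi=\mathbf 1[X_v=1]-p(X_v=1),\qquad \eta_v=1/r_v-p(X_v=1).$$

For $\phi$ of mean zero, consider $p_{y,z}=p\,(1+y\phi)(1+z\chi\psi)$. At $y=z=0$,

$$\partial_y\partial_z\log p_{y,z}(x_T)=\operatorname{Cov}_p(\phi,\chi\psi\mid x_T).$$

By independence, this is zero if $v\notin T$, and is $\psi(x_v)\operatorname{Cov}_p(\phi,\chi\mid x_{T\cap S})$ otherwise. Summing over the configurations of $T=G_i$ gives

$$\partial_y\partial_z\ \frac{r_i-1}2\sum_{x_{G_i}}\log p_{y,z}(x_{G_i})=\mathbf 1[v\in G_i]\ \frac{k_i\eta_v}2\,\langle\phi,(I-E_{G_i})\chi\rangle.\tag{4}$$

**Theorem 8.** *Suppose that $G$ has no v-structure and that its skeleton has an induced five-node path or six-node strip. Then $J$ is not a rule, and $\gamma(G)>0$.*

*Proof.* Take $S$, components $A$ and $B$, and edges $aa'$ and $bb'$ from Lemma 7. Choose perfect orders of $S\cup A$ and $S\cup B$ that begin with $S,a$ and $S,b$, respectively. Order every other component perfectly after $S$. Together these give a graph equivalent to $G$, so we may assume that it is $G$. Then $G_a=G_b=S$. Moreover, $G_{a'}$ contains $a$ but not all of $S$, and $G_{b'}$ contains $b$ but not all of $S$.

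Use $S$ as one block, with joint distribution $\sigma$, and keep the other nodes separate. Then

$$W=W_A(\sigma,\theta_A)\,W_B(\sigma,\theta_B),$$

where $\theta_A$ collects the tables of $A$, and $\theta_B$ all the remaining tables.

Let $p$ be a positive rational product distribution, uniform on $S$, with $\eta_a\eta_b\ne0$. Let $D^n$ have empirical distribution exactly $p$, with $n$ running through suitable multiples. Fix a configuration $s$ of $S$, and put

$$f=\theta_a(1\mid s),\qquad g=\theta_b(1\mid s).$$

All expectations below refer to the posterior of $\kappa$ reweighted by $\sigma(s)W$. Under the prediction $J(\cdot\mid D^n)$, conditioned on $X_S=s$, the indicators of $X_a=1$ and $X_b=1$ have covariance $\operatorname{Cov}(f,g)$. In every distribution of $G$ they are conditionally independent. It suffices to show that $\operatorname{Cov}(f,g)\neq0$ for large $n$.

Given $\sigma$, the parameters $\theta_A$ and $\theta_B$ are independent. Thus

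$$\operatorname{Cov}(f,g)=\operatorname{Cov}(F^a_n,F^b_n),\qquad F^a_n(\sigma)=\mathbb E[f\mid\sigma],\quad F^b_n(\sigma)=\mathbb E[g\mid\sigma].$$

For $\phi$ of mean zero, let $\partial_\phi$ be the derivative in $\sigma$ along $\phi/r_S$. Differentiating the weight $W_A$ gives

$$\partial_\phi F^a_n=\operatorname{Cov}(f,\partial_\phi\log W_A\mid\sigma).$$

Each marginal probability in $W_A$ is linear in $\sigma$ with non-negative coefficients. So $\partial_\phi\log W_A$ is bounded when $\sigma$ stays away from the boundary.

We apply Lemma 11 of Appendix B to $\theta_A$, with weight $W_A(\sigma_n,\cdot)$, where $\sigma_n$ tends to the uniform distribution. The direction $\Sigma\nabla f$ in that lemma moves only $\theta_a(\cdot\mid s)$. It is the $z$-direction of (4), with $v=a$ and $\chi=r_S\mathbf 1[x_S=s]$. Hence

$$n\,\partial_\phi F^a_n(\sigma_n)\to\langle\phi,u_a\rangle,\qquad u_a=\frac{\eta_a}2\sum_{i:\,a\in G_i}k_i(I-E_{G_i})\chi,$$

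and likewise for $b$. A second application of Lemma 11, now to $nF^a_n$ and $nF^b_n$ with weight $\sigma(s)W$, gives

$$n^3\operatorname{Cov}(f,g)\to\langle u_a,u_b\rangle.$$

It remains to rule out cancellation. For $T,T'\subseteq S$ we have $\langle E_T\chi,E_{T'}\chi\rangle=r_{T\cap T'}$, so

$$\langle(I-E_T)\chi,(I-E_{T'})\chi\rangle=r_S-r_T-r_{T'}+r_{T\cap T'}.$$

This is zero if either set equals $S$. Otherwise it is positive, because $r_T,r_{T'}\le r_S/2$. Thus all terms of $\langle u_a,u_b\rangle/(\eta_a\eta_b)$ are non-negative, and the term of $a'$ and $b'$ is positive. So $J$ is not a rule, and Theorem 5 gives $\gamma(G)>0$. □

## 5 Structures with Zero Price

### 5.1 Nested Factorizations

Call a block factorization *nested* if every non-empty $\Pi_h$ has the form $\Pi_g\cup T$, with $g<h$ and $T\subseteq V_g$. We show that the remaining structures have such a factorization. Closely related decompositions are known for the complementary graphs [15,16], but we give a direct proof. The link between parameter independence and Markov predictions goes back to Dawid and Lauritzen [17].

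**Theorem 9.** *Suppose that $G$ has no v-structure and that its skeleton has no induced five-node path or six-node strip. Then $G$ has a nested factorization, $J$ is a rule, and $\gamma(G)=0$.*

*Proof.* We first claim that every non-empty induced subgraph $\Gamma$ of the skeleton has a non-empty complete set $V$ such that all components of $\Gamma-V$ are uniform in $\Gamma$.

Choose $V$ to minimize the number of nodes in non-uniform components. If such components exist, take one, $A$, for which $S=\partial A$ is smallest. By Lemma 7(a), some $a\in A$ is adjacent to all of $S$. Put $V'=S\cup\{a\}$. A component of $\Gamma-V'$ either lies in $A\setminus\{a\}$ or is another component $B$ of $\Gamma-S$. If $B$ is full, it is uniform by Lemma 7(b). If $B$ is not full, it contains no node of $V\setminus S$. It is then a component of $\Gamma-V$ with $|\partial B|<|S|$, and is again uniform. So $V'$ improves on $V$, which proves the claim.

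We build the factorization recursively from pairs $(A,\Pi)$, where $\Pi$ is complete and the outside neighbors of each node of $A$ are exactly $\Pi$. We start with all the nodes and $\Pi=\emptyset$. Apply the claim inside $A$, and make the resulting set $V$ a block with parent set $\Pi$. For each component $A'$ of $A\setminus V$, continue with $(A',\Pi\cup T)$, where $T$ is the set of its neighbors in $V$. The resulting directed graph has the original skeleton and no v-structures, so this is a nested factorization of $G$.

Nestedness gives

$$p(x_{\Pi_h})=p(x_{\Pi_g})\,p(x_T\mid x_{\Pi_g})$$

for every $p$ as in Lemma 2(c). The last factor is a sum of entries of a single parameter vector of $\theta(p)$. By iteration, $W(p)$ is a product of functions of single parameter vectors. This has two consequences.

First, the parameter vectors of the blocks are independent under the Jeffreys prior, and hence under its posteriors. The prediction of $J$ is the network with the posterior mean parameters, so $J$ is a rule.

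Second, $W(p)=W(\theta(p))$. Each set $V_h\cup\Pi_h$ is complete, so it lies in some $G_i\cup\{i\}$, and its counts are at least $\delta N$ on $\delta$-interior data. By Lemma 2(c) and compactness, $P^N_{\rm NML}/J\to1$ uniformly on such data. Applying Lemma 3 to $J$ gives $\gamma(G)\le-m\log(1-\epsilon)$ for every $\epsilon$. □

The proof identifies the optimal method. We take the posterior mean parameters of the blocks under the Jeffreys prior and mix them, table by table, with the $\operatorname{Dir}(\frac14,\dots,\frac14)$ predictions. The initial weight $\epsilon$ tends to zero sufficiently slowly with $N$.

### 5.2 Local Rules

**Theorem 10.** *We have $\gamma^{\rm loc}(G)=0$ if and only if $G$ is transitive and has no v-structure. In that case $J$ is the rule*

$$\theta_{ijl}=\frac{N_{ijl}+\alpha_i}{N_{ij}+r_i\alpha_i},\qquad \alpha_i=\frac12+\frac1{2q_ir_i}\sum_{c:\,i\in G_c}k_c.\tag{5}$$

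*Proof.* Suppose that the conditions hold. If $g$ is the last parent of $i$ in a topological order, then $G_i=G_g\cup\{g\}$. Thus $G$ is the transitive closure of a rooted forest, and its factorization into single nodes is nested. For each child $c$ of $i$, the parameter $\theta_{ijl}$ is a factor in $q_c/(q_ir_i)$ of the monomials $P_\theta(x_{G_c})$. This gives (5). The rule is local, and the proof of Theorem 9 gives $\gamma^{\rm loc}(G)=0$.

Conversely, let $\gamma^{\rm loc}(G)=0$. There is no v-structure by Theorem 6, and $J$ is a local rule by Theorem 5. Consider an arc $u\to v$. Let $D^n$ have empirical distribution $P_{\theta^*}$, where $\theta^*$ is positive and rational. Put $f=\theta_{ujl}$ and $\omega=P_\theta(G_u=j)W(\theta)$. The values that $J$ and $K$ assign to this parameter differ by $\operatorname{Cov}(f,\omega)/\mathbb E\omega$, computed under the posterior of $\kappa$. Since $P_\theta(G_u=j)$ does not involve the table of $u$, Lemma 11 shows that $n$ times the difference tends to

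$$\nabla f^\top\Sigma\,\nabla\log W(\theta^*).$$

As $j$ and $l$ vary, these limits determine the gradient of $\log W$ with respect to the table of $u$.

Changing the table of $v$ does not change the distribution of $X_u$ and its parents. We may thus choose the new data to agree with the old on those columns. By locality, the limits do not change, and neither do the blocks of $\Sigma$ belonging to $u$. By continuity, all mixed derivatives of $\log W$ with respect to the tables of $u$ and $v$ vanish.

Now use (4) with $S=\{u\}$, $\chi=\phi\ne0$ and $\eta_v\ne0$. The resulting mixed derivative is

$$\frac{\eta_v}2\langle\phi,\phi\rangle\sum_{i:\,v\in G_i,\ u\notin G_i}k_i.$$

It vanishes only if every child of $v$ is also a child of $u$. □

For a naive Bayes model, (5) gives every feature value the pseudo-count $\frac12$. Every class gets $\frac12(1+\sum_c(r_c-1))$, with the sum over the features.

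## 6 Discussion — On Local and Global Optimality

Solving local minimax problems does not lead to the global optimum. The last paragraph of the proof of Theorem 5 shows that a rule that ignores $N$ can have vanishing excess only if it equals $J$, which is exchangeable. On a root variable with $r$ values, fsNML gives the sequences $1,1,2$ and $1,2,1$ probabilities in the ratio $(r+6):(r+\frac{23}4)$. So fsNML is not asymptotically minimax for any structure. Its excess is bounded, however. The alternative suggested in [4], which solves the one-step minimax problem over all parameters of the network, can have linear regret (Appendix A).

The two obstructions are different in nature. For $X_1\to X_2\leftarrow X_3$, the Jeffreys prior is a product of Dirichlet distributions, so $J$ is a rule. The price comes from data in which the parents are correlated. For the five-node chain, $J$ itself leaves the model. The violation exhibited in Theorem 8 is only of order $n^{-3}$ after $n$ rows, but an asymptotically minimax rule must reproduce $J$ in the limit at every fixed $n$.

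The price is not bounded over all networks. Indeed, $e^{\gamma_N}$ is the value at the empty matrix of the backward recursion $R(D)=\inf_\theta\max_dR(D,d)/P_\theta(d)$, started from $P^N_{\rm NML}$. The recursion factorizes over connected components, so their prices add. We have not determined the price exactly when it is positive. It would also be interesting to classify the structures when regret is averaged over data generated by the network, since the argument of Theorem 6 then no longer applies.

## 7 Conclusions

Requiring predictions to come from the parameters of a Bayesian network has a well-defined asymptotic price in worst-case regret. We have determined all structures for which it vanishes, both for arbitrary rules and for local ones. Both answers can be read from the graph and do not depend on the arities. Whenever the price vanishes, the minimax regret is attained asymptotically by Jeffreys posterior means with a small correction to each table.

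## Appendix A

We read the proposal in Section 6 of [4] as the last-step minimax rule [18] restricted to $G$: choose $\theta$ to minimize $\max_d\hat P(D^n,d)/P_\theta(d)$. We show that its regret can be linear, however ties are broken.

Take $X_1\to X_2\leftarrow X_3$ with values $0$ and $1$, and let the data cycle through $000,001,100$. The ratio $\varphi_n(d)=\hat P(D^n,d)/\hat P(D^n)$ converges to the following function.

| $d$ | 000 | 001 | 100 | 101 | 111 | others |
|---|---|---|---|---|---|---|
| $\varphi(d)$ | 4/9 | 2/9 | 2/9 | 1/9 | 1/9 | 0 |

The rule maximizes $c$ subject to $P_\theta\ge c\varphi_n$. Every limit point of its choices solves the same problem for $\varphi$. Indeed, limit points are feasible, and any solution for $\varphi$ can be approximated by positive parameters, which attain nearly the same $c$ for $\varphi_n$ when $n$ is large.

Write $a=P_\theta(X_1=0)$ and $b=P_\theta(X_3=0)$. The constraints imply

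$$\frac{2+\sqrt2}3\sqrt c\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1.$$

Equality forces $a=b=2-\sqrt2$. It is attained by making $X_2$ uniform when both parents equal one, and zero otherwise. Thus both root parameters converge to $2-\sqrt2$, whereas the relative frequencies converge to $2/3$. The maximized conditional likelihood of the column of $X_2$ is one. The regret is therefore at least

$$\big(2\,\mathrm{KL}(\tfrac23\,\|\,2-\sqrt2)-o(1)\big)N,$$

where KL is the divergence between Bernoulli distributions.

## Appendix B: A Covariance Lemma

The following is a form of the delta method. Let $\theta$ consist of independent Dirichlet vectors $\theta_\rho$ with hyperparameters $n\beta_\rho\theta^*_\rho+\frac12$, where $\beta_\rho>0$ and each $\theta^*_\rho$ is a positive probability vector. In our applications, $\beta_\rho$ is the relative frequency of a parent configuration. Let $\Sigma$ be block diagonal, with blocks

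$$\big(\operatorname{diag}\theta^*_\rho-\theta^*_\rho\theta_\rho^{*\top}\big)/\beta_\rho.$$

Gradients are taken along the product of simplices.

**Lemma 11.** *Let $\omega_n\ge0$ be uniformly bounded functions of $\theta$. Let $f_n$ and $g_n$ be continuously differentiable in the interior and bounded by a polynomial in $n$. Suppose that, whenever $\theta_n\to\theta^*$,*

$$\omega_n(\theta_n)\to\omega^*>0,\qquad\nabla f_n(\theta_n)\to u,\qquad\nabla g_n(\theta_n)\to v.$$

*Then, under the law of $\theta$ reweighted by $\omega_n$, we have $n\operatorname{Cov}(f_n,g_n)\to u^\top\Sigma v$.*

*Proof.* By the hypothesis, there is a ball around $\theta^*$ on which the gradients are uniformly bounded for all large $n$. Before reweighting, the complement of the ball has exponentially small probability, and $\xi_n=\sqrt n(\theta-\theta^*)$ converges in law to $\mathcal N(0,\Sigma)$ with bounded fourth moments. The weights are bounded and converge in probability to a positive constant, so all these properties survive reweighting.

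The complement of the ball contributes nothing to the limit, since $f_n$ and $g_n$ are polynomially bounded. On the ball, the mean value theorem gives

$$\sqrt n\,\big(f_n(\theta)-f_n(\theta^*)\big)=(u+\zeta_n)^\top\xi_n,$$

where $\zeta_n$ is bounded and tends to zero in probability. The same holds for $g_n$ with $v$ in place of $u$. By uniform integrability, the covariance of these two quantities tends to $u^\top\Sigma v$. □
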